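# Continuous-time cavity method for recurrent networks on scale-free graphs: a threshold at degree exponent 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical cavity method describes stochastic dynamics on a sparse random graph through self-consistent path measures. In discrete time a finite mean degree suffices to determine them. We ask how heterogeneous the degrees may be before the description fails in continuous time. We consider noisy additive-input networks with a bounded monotone activation, finite-variance couplings whose signs agree along reciprocal edges, and a non-constant initial input. We prove that the cavity equations have a unique solution, which is the thermodynamic limit, whenever $k^{\rm out}\sqrt{k^{\rm in}}$ has finite mean. On undirected graphs this is a $3/2$-moment condition, and the exponent is optimal. For the ferromagnetic tanh network with symmetric random initial states and degree exponent $2<\gamma<5/2$, the equations have two distinct solutions, with mean activity asymptotic to $\pm A\,t^{1/(3-\gamma)}$ at small times and $A$ explicit. On large configuration multigraphs with independent degrees, the mean activity obeys the same law, with a random sign that can be read from the initial state. Self-averaging then fails at arbitrarily short times, and the limits of infinite size and vanishing time step do not commute.

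## 1 Introduction

When each node of a network has finitely many neighbours, its input is not Gaussian, and the dynamical order parameter is a probability law over trajectories. Cavity and generating-functional equations for this law were first obtained for spin systems [1,2], and later for continuous variables on directed graphs [3]. Metz and Pérez Castillo [4] have extended them to continuous-time dynamics with reciprocal edges, where each message is a kernel driven by the imposed history of the receiving node. Their ensemble equations require only a finite mean degree. They are realized through a causal discretization, in which a history of $M$ steps is generated by a tree of depth $M$.

That tree has no last generation once the time step tends to zero. It is therefore not clear that the initial law determines the solution of the continuous-time equations, or that a large network follows the solution selected by the discretization. The issue is sharpest for degree laws $p_d\sim a\,d^{-\gamma}$ with $2<\gamma<3$. The limiting tree then has infinite mean offspring, and signals with exponential waiting times cross infinitely many generations in finite time [5].

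Existing limit theorems do not decide the question. Oliveira, Reis and Stolerman [6] and Lacker, Ramanan and Wu [7] treat diffusions whose interaction is averaged over the neighbours, whereas the input in [4] is a sum. Ganguly and Ramanan [8] allow unnormalized interactions for jump processes. Their theory covers Galton–Watson trees with finite mean offspring, that is, a finite second moment of the degree. They also give an ill-posed example on a graph outside their class.

In this paper we locate the threshold for recurrent neural networks. Theorem 1 gives uniqueness and the thermodynamic limit under a $3/2$-moment condition, for noisy networks with a bounded monotone activation, sign-symmetric couplings and a non-constant initial input. It includes the range $5/2<\gamma\le3$, where the second moment diverges. Theorem 2 shows that uniqueness fails for the unbiased ferromagnetic tanh network when $2<\gamma<5/2$. Theorem 3 shows that, on the configuration multigraph, the same network breaks its symmetry instantaneously as its size grows.

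The value $5/2$ has appeared before. Zhou and Lipowsky [9] found in a mean-field treatment of discrete-time majority dynamics that it separates bounded from logarithmically growing relaxation times. The underlying mechanism is the same here: a hub with $k$ independent inputs amplifies a small bias by $\sqrt k$. The difficulty with reciprocal edges is that the hub drives its own inputs. We handle this by combining extremal solutions, as used for attractive particle systems [10], with a path-space version of the classical bound on the total influence of a monotone function [11].

The work is organized as follows. Sec. 2 defines the model, and Sec. 3 constructs the extremal kernels. Sec. 4 proves uniqueness, Sec. 5 proves non-uniqueness, and Sec. 6 treats finite networks. Two estimates used in Sec. 6 are proved in Apps. A and B.

## 2 Model definitions

On an arbitrary finite interval $[0,T]$ we consider the additive-input dynamics
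$$
dx_i=\Big[-f(x_i)+\sum_{j=1}^N c_{ij}J_{ij}\varphi(x_j)\Big]dt+\sigma\,dW_i ,\tag{1}
$$
where $c_{ij}$ counts the edges $j\to i$. The Brownian motions $W_i$ and the initial states $x_i(0)\sim p_0$ are independent. We write $X_0$ for a sample of $p_0$ and $m_N(t)=N^{-1}\sum_i x_i(t)$ for the mean activity. The *causal discretization* with step $\Delta$ evaluates the drift in Eq. (1) at time $\Delta\lfloor t/\Delta\rfloor$.

As in [4], $p_{k,\ell,b}$ is the joint law of the in-degree, out-degree and reciprocal degree, and $c<\infty$ is the mean in-degree. A graph sequence is *locally tree-like* if, in probability, its mean in-degree tends to $c$ and it converges locally to the corresponding configuration-model tree [7,12].

Purely outgoing branches do not affect the root and are discarded. Each remaining non-root node is of kind $\to$ or $\leftrightarrow$, according to the edge joining it to its parent. The offspring are generated as follows.

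| Node | Weight of $(k,\ell,b)$ | Children of kind $\to$ | Children of kind $\leftrightarrow$ |
|---|---|---|---|
| root | $p_{k,\ell,b}$ | $k-b$ | $b$ |
| kind $\to$ | $\propto(\ell-b)p_{k,\ell,b}$ | $k-b$ | $b$ |
| kind $\leftrightarrow$ | $\propto b\,p_{k,\ell,b}$ | $k-b$ | $b-1$ |

We write $K$ for the total number of children. A node $u$ acts on its parent through $J_u$ and receives feedback through $\widetilde J_u$, with $\widetilde J_u=0$ for kind $\to$. The coupling pairs are independent across edges, and their law depends only on the kind. We assume throughout:

- **(A1)** $\sigma>0$, $f$ is Lipschitz, and $\varphi:\mathbb R\to[-1,1]$ is Lipschitz and nondecreasing.
- **(A2)** $J$ and $\widetilde J$ have finite second moments, $J\ne0$, and $J\widetilde J\ge0$.
- **(A3)** For each kind present, $J\varphi(X_0)$ is not almost surely constant.

Couplings of both signs are allowed. For example, Gaussian couplings $J_{ij}=J_{ji}$ satisfy (A2). Below, $C$ denotes a constant that may change from line to line, and *with high probability* means with probability tending to one as $N\to\infty$.

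## 3 Extremal imposed-history kernels

For a bounded source $h$, let $S_v[h]$ be the pathwise solution of $dx=(-f(x)+h)dt+\sigma dW_v$ started at $x_v(0)$. Paths are ordered pointwise. The map $S_v$ is nondecreasing and satisfies
$$
|S_v[h](t)-S_v[h'](t)|\le C\int_0^t|h-h'|\,ds .\tag{2}
$$
The cavity equation of [4] states that a branch driven by $h$ follows
$$
Y_v[h]=S_v\Big[h+\sum_{u}J_u\,\varphi\big(Y_u[\widetilde J_u\varphi(Y_v[h])]\big)\Big],\tag{3}
$$
where $u$ runs over the children of $v$. The $Y_u$ are independent random causal maps from sources to paths, with one law for each kind. A *solution* is a choice of these laws that Eq. (3) reproduces.

For fixed $x$, the law of $Y_u[\widetilde J_u\varphi(x)]$ is the imposed-history kernel. Conditioning on the quenched disorder gives the messages, and averaging over it gives their barycenters. Substituting Eq. (3) into itself represents any solution as the top path of $n$ generations that obey Eq. (1), with some paths in the next generation. The equations of [4] for message laws and $r$-copy measures have the same property, and our uniqueness proof uses nothing else about solutions.

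Call a map $H$ from paths to sources a *feedback* if it is bounded, nondecreasing, and satisfies
$$
|H[x](t)-H[x'](t)|\le L_H\sup_{s\le t}|x(s)-x'(s)|
$$
for some finite $L_H$. A fixed source is a constant feedback. By Eq. (2), the equation $x=S_v[H[x]]$ has a unique solution, which is the limit of Picard iteration from any path. Since the iteration preserves order, every $x$ with $x\le S_v[H[x]]$ lies below the solution, and likewise with the inequalities reversed. In particular the solution increases with $H$. By Gronwall's inequality it depends on an added source in a causal and Lipschitz way.

Set $R^\pm_{v,0}=\pm|J_v|$. For $n\ge1$, define $Y^\pm_{v,n}[H]$ as the solution $y$ of the first equation below, and $R^\pm_{v,n}$ by the second:
$$
y=S_v\Big[H[y]+\sum_uR^\pm_{u,n-1}[y]\Big],\qquad
R^\pm_{v,n}[x]=J_v\,\varphi\big(Y^{\pm\operatorname{sgn}J_v}_{v,n}[\widetilde J_v\varphi(x)]\big).\tag{4}
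$$
Because $J_v\widetilde J_v\ge0$, induction shows that the $R^\pm_{v,n}$ are feedbacks and that
$$
R^-_{v,n}\le R^-_{v,n+1}\le R^+_{v,n+1}\le R^+_{v,n}.
$$
The $Y^\pm_{v,n}$ are ordered in the same way. We denote the limits by $R_v^\pm$ and $Y_v^\pm$.

**Lemma 1.** *(a) Suppose that generations $0,\dots,n-1$ of the branch at $v$ obey Eq. (1), with a source $h$ at $v$ and arbitrary paths in generation $n$. Then $Y^-_{v,n}[h]\le x_v\le Y^+_{v,n}[h]$.*

*(b) The limits $Y_v^\pm[h]$ and $R_v^\pm$ satisfy Eq. (4) without the depth indices. If all $J$ are positive, both $Y^+$ and $Y^-$ solve Eq. (3).*

*Proof.* (a) By induction, $J_u\varphi(x_u)\le R^+_{u,n-1}[x_v]$ for every child $u$. Hence $x_v\le S_v[h+\sum_uR^+_{u,n-1}[x_v]]$, and comparison gives the upper bound. The lower bound is symmetric.

(b) The paths $y_n=Y^+_{v,n}[h]$ are equicontinuous, so they decrease uniformly to a path $y$. For $n>m$,
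$$
R^+_u[y]\le R^+_{u,n-1}[y_n]\le R^+_{u,m}[y_n].
$$
Letting $n\to\infty$ and then $m\to\infty$ shows that the middle term tends to $R_u^+[y]$. Eq. (2) lets us pass to the limit in Eq. (4). The minus sign is treated in the same way. ∎

## 4 Uniqueness under a 3/2-moment condition

**Theorem 1.** *Assume (A1)–(A3) and*
$$
\sum_{k,\ell,b}\ell\sqrt k\;p_{k,\ell,b}<\infty .\tag{5}
$$
*Then $Y_v^+[h]=Y_v^-[h]$ almost surely for each source $h$, both at the root and at nodes of either kind. The barycenters, message laws and $r$-copy measures are therefore uniquely determined by the cavity equations.*

*On every locally tree-like graph sequence, the empirical path measure $N^{-1}\sum_i\delta_{x_i}$ converges weakly in probability to the law of the root path. The same holds for the causal discretization when $N\to\infty$ and $\Delta\to0$ at arbitrary relative rates.*

On undirected graphs, Eq. (5) reads $\sum_d d^{3/2}p_d<\infty$. For independent in- and out-degrees it follows from $c<\infty$.

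To prove the theorem we measure how well a monotone environment can distinguish the two extremal branches. A *test at time $t$* is a nondecreasing Borel function $F$ of the path on $[0,t]$, with values in $[0,1]$. For $n\ge1$ let
$$
\delta_n(t)=\sup\,\mathbb E\big[F(Y^+_{v,n}[H])-F(Y^-_{v,n}[H])\big].
$$
We also observe the branch through a noisy parent. With an independent single-site map $S$, let
$$
x^\pm=S\big[H[x^\pm]+R^\pm_{v,n}[x^\pm]\big],\qquad
\hat\delta_n(t)=\sup\,\mathbb E[F(x^+)-F(x^-)].\tag{6}
$$
Both suprema run over deterministic feedbacks $H$, tests $F$ at time $t$, and the kind of $v$. Both quantities are nonincreasing in $n$ and nondecreasing in $t$. No constant below depends on $H$, $F$ or $n$.

The parent can be absorbed into the feedback. Fix $S$, $H$ and $(J_v,\widetilde J_v)$. For a path $y$, let $x[y]$ solve $x=S[H[x]+J_v\varphi(y)]$. By (A2), $H'[y]=\widetilde J_v\varphi(x[y])$ is a feedback, and uniqueness gives
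$$
x^\pm=x\big[Y^{\pm\operatorname{sgn}J_v}_{v,n}[H']\big].\tag{7}
$$
Let $x^{(z)}$ solve $x=S[H[x]+z]$ for a constant $z$. The function $y\mapsto F(x[y])$ is monotone, with values between $F(x^{(-|J_v|)})$ and $F(x^{(|J_v|)})$. Writing $\mathbb E'$ for the average over the branch alone, we obtain
$$
\mathbb E'[F(x^+)-F(x^-)]\le\delta_n(t)\,\big[F(x^{(|J_v|)})-F(x^{(-|J_v|)})\big].\tag{8}
$$
Using instead the test $(1+\varphi(y(t)))/2$ gives
$$
\mathbb E'\big[R^+_{v,n}[x^+](t)-R^-_{v,n}[x^-](t)\big]\le2|J_v|\,\delta_n(t).\tag{9}
$$

The first estimate controls hubs. We write $\mathbb E_K$ for expectation conditional on the numbers of children of $v$ of each kind, with total $K$.

**Lemma 2.** *For every feedback $H$ and test $F$ at time $t$,*
$$
\mathbb E_K\big[F(Y^+_{v,n+1}[H])-F(Y^-_{v,n+1}[H])\big]\le C\sqrt K\,\delta_n(t).
$$

*Proof.* We change the children from minus to plus one kind at a time. Condition on $S_v$ and on the branches of the other kind, and absorb those branches into $H$. There remain $k\le K$ identically distributed branches, and we may assume $k\ge1$.

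Independently for each branch, use $R^+_{u,n}$ with probability $\lambda$ and $R^-_{u,n}$ otherwise. Let $g(\lambda)$ be the mean of $F$ at $v$. Let $\Gamma(z)$ be the same mean when the input from branch 1 is replaced by the constant $z$. Differentiating the polynomial $g$ and applying Eq. (8) to branch 1 gives
$$
g'(\lambda)\le k\,\delta_n(t)\,\mathbb E[\Gamma(|J|)-\Gamma(-|J|)].\tag{10}
$$

By (A3) there are $z_-<z_+$ such that both $J\varphi(X_0)>z_+$ and $J\varphi(X_0)<z_-$ have positive probability. Let $\mathcal E_u^+$ be the event that the absolute couplings entering $u$ sum to at most $\Lambda$, and that $J_u\varphi(S_u[h])\ge z_+$ on $[0,T]$ for all $|h|\le\Lambda$. Define $\mathcal E_u^-$ in the same way, with "$\le z_-$" in place of "$\ge z_+$".

Both events have positive probability for large $\Lambda$. Indeed, by monotonicity only one of the constant sources $\pm\Lambda$ must be checked. Since $\sigma>0$, the corresponding diffusion stays in any given neighbourhood of its initial value with positive probability.

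On $\mathcal E_u^+$ the input from $u$ is at least $z_+$, whatever the path of $v$. On $\mathcal E^-_u$ it is at most $z_-$. The variables
$$
\xi_u=\frac{\mathbf 1_{\mathcal E_u^+}}{\mathbb P(\mathcal E_u^+)}-\frac{\mathbf 1_{\mathcal E_u^-}}{\mathbb P(\mathcal E_u^-)}
$$
are independent, centered and bounded. Now add any constant source $z$ to the system with all $k$ branches. Comparison, exchangeability and the Cauchy–Schwarz inequality give
$$
\Gamma(z+z_+)-\Gamma(z+z_-)\le\mathbb E[F\xi_1]=\frac1k\,\mathbb E\Big[F\sum_u\xi_u\Big]\le\frac C{\sqrt k}.
$$
Covering $[-|J|,|J|]$ by intervals of length $z_+-z_-$ yields $\Gamma(|J|)-\Gamma(-|J|)\le C(1+|J|)/\sqrt k$. Insert this in Eq. (10) and integrate over $\lambda\in[0,1]$. ∎

The second estimate gains a time integral, at the price of a worse dependence on the degree.

**Lemma 3.** *Let $x^\pm$ be as in Eq. (6), with $n+1$ in place of $n$. Then*
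$$
\mathbb E_K[F(x^+)-F(x^-)]\le CK^2\int_0^t\delta_n(s)\,ds .
$$

*Proof.* Change the children of $v$ one at a time. Consider two consecutive systems, which differ in that a child $u$ uses $R^+_{u,n}$ in the first and $R^-_{u,n}$ in the second. Let $x$ and $y$ be the paths of the parent and of $v$ in the first system. Put
$$
q=R^+_{u,n}[y]-R^-_{u,n}[y]\ge0 .
$$
If $h$ is the total input to $v$ in the first system, set $y'=S_v[h-q]$. By Eq. (2), $|y-y'|\le C\int_0^tq\,ds$ on $[0,t]$.

We hide the change from $y$ to $y'$ in the noises of the neighbours of $v$. Let $\mathbf W$ collect the Brownian motions of the parent and of all children $w$. On $[0,t]$ define
$$
\mathbf W'=\mathbf W+\int_0^{\cdot}\mathbf a\,ds,\qquad
\mathbf a=\frac{\varphi(y)-\varphi(y')}{\sigma}\,\big(J_v,(\widetilde J_w)_w\big).
$$
A neighbour driven by $y'$ and $\mathbf W'$ obeys the same equation as one driven by $y$ and $\mathbf W$. Hence $(x,y')$ is the solution of the second system with noise $\mathbf W'$.

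Conditionally on all other randomness, $\mathbf a$ is bounded and adapted. Let $\|\mathbf a\|$ be its $L^2[0,t]$ norm, and let $\mathcal D=\exp(-\int_0^t\mathbf a\cdot d\mathbf W-\frac12\|\mathbf a\|^2)$. For $0\le\Psi\le1$, Girsanov's theorem and the Burkholder–Davis–Gundy inequality give
$$
\mathbb E[\Psi(\mathbf W')-\Psi(\mathbf W)]=\mathbb E[\Psi(\mathbf W')(1-\mathcal D)]
\le\mathbb E\Big[\Big|\int_0^t\mathbf a\cdot d\mathbf W\Big|+\|\mathbf a\|\Big]\le C\,\mathbb E\|\mathbf a\| .
$$
The means of $F$ in the two systems therefore differ by at most
$$
C\,\mathbb E_K\Big[\Big(|J_v|+\sum_w|\widetilde J_w|\Big)\int_0^tq\,ds\Big].\tag{11}
$$

Let $y^-\le y$ be the path of $v$ in the second system with the original noise. Then $q\le R^+_{u,n}[y]-R^-_{u,n}[y^-]$. Condition on everything outside the branch at $u$, including $(J_u,\widetilde J_u)$. The parent and the other children form a feedback at $v$, so Eq. (9) bounds the conditional mean of $q(s)$ by $2|J_u|\delta_n(s)$. By (A2), the expression (11) is at most $CK\int_0^t\delta_n\,ds$. Summing over the $K$ changes proves the claim. ∎

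*Proof of Theorem 1.* Changing one child at a time bounds the left side of Lemma 2 by $K\hat\delta_n(t)$. By Eq. (7), Lemma 2 also bounds the left side of Lemma 3 by $C\sqrt K\delta_n(t)$.

Let $\chi(k)$ be the maximum over the two kinds of $C\,\mathbb E[\sqrt K;K>k]$. By Eq. (5), $\chi(k)\to0$. For any cutoffs $k_1,k_2$, the limits $\delta=\lim\delta_n$ and $\hat\delta=\lim\hat\delta_n$ satisfy
$$
\delta(t)\le k_1\hat\delta(t)+\chi(k_1)\delta(t),\qquad
\hat\delta(t)\le Ck_2^2\int_0^t\delta\,ds+\chi(k_2)\delta(t).
$$
Choose $k_1$ with $\chi(k_1)\le1/2$, and then $k_2$ with $k_1\chi(k_2)\le1/4$. This gives $\delta(t)\le4Ck_1k_2^2\int_0^t\delta\,ds$, so $\delta=\hat\delta=0$ on $[0,T]$.

At the root, the corresponding difference is at most $\mathbb E\min(1,K\hat\delta_n(t))$, which also tends to zero. Strictly increasing tests of the value at each rational time show that the ordered paths $Y^\pm_v[h]$ coincide. Comparing the two limiting versions of Eq. (4) then gives $R_u^+=R_u^-$ along the common path, so Eq. (3) holds. Uniqueness follows from Lemma 1(a). That bound is pathwise, so it also applies conditionally on the disorder and to each of $r$ copies.

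On a finite graph, Lemma 1(a) brackets $x_i$ by $Y^\pm_{i,n}[0]$ whenever the depth-$n$ neighbourhood of $i$ is a tree. The brackets are local functions of the graph and of independent marks. Their empirical law therefore converges in probability to their law on the limiting tree. Their uniform distance tends to zero as $n\to\infty$, which proves convergence of the empirical path measure.

Finally, the discretized paths in generations $0,\dots,n-1$ obey Eq. (1) with additional sources. These tend uniformly to zero with $\Delta$, at a rate determined by the marks within distance $n+1$. By Gronwall's inequality the same brackets hold up to a local error that vanishes with $\Delta$, and the preceding argument applies. ∎

## 5 Multiple cavity solutions below the threshold

We now specialize to the *ferromagnetic tanh network*. The graph is undirected, $f(x)=x$, $\varphi=\tanh$, $J_{ij}=J>0$ is constant, and $\sigma>0$. The law $p_0\ne\delta_0$ is symmetric and has finite variance. The degree law satisfies $p_d\sim a\,d^{-\gamma}$ with $a>0$. Theorem 1 applies when $\gamma>5/2$.

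From here on we take $2<\gamma<5/2$. Put $\alpha=\gamma-2$ and $\beta=\alpha/(1-\alpha)$, so that $\beta<2\alpha<1$. Define
$$
B=\frac ac\int_0^\infty\frac{\mathbb E\tanh(X_0+w)}{w^{1+\alpha}}\,dw,\qquad
M(t)=\big[(3-\gamma)JB\,t\big]^{1/(3-\gamma)}.\tag{12}
$$
Thus $M(t)\propto t^{1+\beta}$ is a nonzero solution of $M'=JBM^\alpha$ with $M(0)=0$. The amplitude in the abstract is defined by $cM(t)=A\,t^{1/(3-\gamma)}$.

**Theorem 2.** *Consider the ferromagnetic tanh network with $2<\gamma<5/2$.*

*(a) The cavity solutions $Y^+$ and $Y^-$ are distinct on every interval $[0,T]$. Their mean activities at the root satisfy $m^\pm(t)\sim\pm cM(t)$ as $t\downarrow0$.*

*(b) For each $\varepsilon\in(0,1)$ there is $t_\varepsilon>0$ with the following property. Shift all initial states by any $\theta>0$, however small. Then on every locally tree-like graph sequence, $m_N(t)\ge(1-\varepsilon)cM(t)$ with high probability for each $t\in(0,t_\varepsilon]$.*

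*Proof.* Write $Gh(t)=\int_0^te^{-(t-s)}h(s)\,ds$. Then $S_v[h]=Z_v+Gh$, where $Z_v$ is a symmetric Ornstein–Uhlenbeck path. A shift by $\theta$ adds $\theta e^{-t}$.

The offspring law satisfies $\mathbb P(K=k)\sim(a/c)k^{-1-\alpha}$. For any law with this asymptotic form,
$$
\Phi_t(z):=\mathbb E\tanh(Z(t)+Kz)=(B+o(1))z^\alpha\quad(t,z\downarrow0),\qquad
\mathbb E\min(1,t\sqrt K)\le Ct^{2\alpha}.\tag{13}
$$
The first relation is a Riemann sum in $w=kz$, dominated using $0\le\mathbb E\tanh(Z(t)+w)\le\min(1,w)$. The second follows by splitting at $K=t^{-2}$, and uses $\alpha<1/2$.

Let $Y$ be either extremal solution. Apply the constant sources $\pm J$ and set
$$
\overline U=J\,G\,\mathbb E\tanh Y[J],\qquad \underline U=J\,G\,\mathbb E\tanh Y[-J].
$$
Every imposed history produces a source between $-J$ and $J$. Hence the mean activity of the root, minus $\theta e^{-t}$, lies between $c\underline U$ and $c\overline U$. For the same reason, when $\theta=0$,
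$$
Y_v[J]\le Z_v+Jt+\sum_uJ\,G\tanh Y_u[J].
$$
Given $K$, the summands are independent. Their sum has mean $K\overline U(t)$ and standard deviation at most $Jt\sqrt K$. The analogous lower bound holds for $Y_v[-J]$. By Eq. (13),
$$
\begin{aligned}
\overline U'+\overline U&\le J\Phi_t(\overline U)+Ct^{2\alpha}&&(\theta=0),\\
\underline U'+\underline U&\ge J\Phi_t(\underline U)-Ct^{2\alpha}&&(\theta\ge0).
\end{aligned}\tag{14}
$$
Both $t^{2\alpha}$ and $M(t)$ are $o(M'(t))$ as $t\downarrow0$.

For $\theta=0$, compare $\overline U$ with $(1+\varepsilon)M(t+s)$, where $s>0$ is small. At a first contact before a sufficiently small time $t_\varepsilon$, Eq. (14) would give
$$
\overline U'\le\big((1+\varepsilon)^\alpha+o(1)\big)M'(t+s)<(1+\varepsilon)M'(t+s),
$$
which is impossible. Letting $s\downarrow0$ yields $\overline U\le(1+\varepsilon)M$ on $[0,t_\varepsilon]$.

For $\theta>0$ we have $\underline U'(0)=J\,\mathbb E\tanh(X_0+\theta)>0$, so initially $\underline U>(1-\varepsilon)M$. At a first contact, Eq. (14) would give
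$$
\underline U'\ge\big((1-\varepsilon)^\alpha-o(1)\big)M'>(1-\varepsilon)M',
$$
which is again impossible. Thus $\underline U\ge(1-\varepsilon)M$ on an interval independent of $\theta$, for both extremal solutions.

Each $Y_n^+$ is continuous and increasing in $\theta$, so $Y^+=\inf_nY_n^+$ is right-continuous in $\theta$. The lower bound therefore holds for $Y^+$ at $\theta=0$. By symmetry $m^-=-m^+$ at $\theta=0$, and (a) follows.

For any $\theta\ge0$, Lemma 1(a) and local convergence give
$$
m^-(t)-o_{\mathbb P}(1)\le m_N(t)\le m^+(t)+o_{\mathbb P}(1).\tag{15}
$$
The required uniform integrability holds because the interaction displaces a node of degree $d_i$ by at most $Jtd_i$, and the mean degree converges. The lower bound for $Y^-$ now proves (b). ∎

## 6 Finite networks and causal discretization

For a non-Lipschitz ordinary differential equation, vanishing noise can select the extremal solutions at random [13]. Here the finite-size fluctuation of the initial state plays that role.

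Draw degrees $d_1,\dots,d_N$ independently from $p_d$, conditioned on their sum $D$ being even, and match the half-edges uniformly. Edges are counted with multiplicity and loops twice, so that $\sum_jc_{ij}=d_i$. This *configuration multigraph* is locally tree-like [12]. Define
$$
\langle v\rangle=\frac1D\sum_id_iv_i,\qquad \varsigma_N=\operatorname{sgn}\langle\tanh x(0)\rangle .
$$

**Theorem 3.** *Consider the ferromagnetic tanh network with $2<\gamma<5/2$ on the configuration multigraph, without any initial bias. The sign $\varsigma_N$ is asymptotically uniform on $\{-1,1\}$. For every $\varepsilon>0$ there is $t_\varepsilon>0$ such that, for each $t\in(0,t_\varepsilon]$,*
$$
\lim_{N\to\infty}\mathbb P\Big(\big|m_N(t)-\varsigma_N\,cM(t)\big|\le\varepsilon\,cM(t)\Big)=1 .\tag{16}
$$
*For the causal discretization with any fixed $\Delta>0$, by contrast, $m_N(t)\to0$ in probability.*

The empirical path measure therefore has no deterministic limit on any time interval, and the limits $N\to\infty$ and $\Delta\to0$ do not commute.

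*Proof.* We may take $\varepsilon\le1/2$. Set $\kappa=N^{1/(1+\alpha)}$, the scale of the largest degree. The parity event has probability tending to $1/2$, so upper bounds derived for independent degrees remain valid up to a constant factor.

The variables $d_i\tanh x_i(0)$ are symmetric with tail index $1+\alpha$. Before conditioning, their sum divided by $\kappa$ converges to a nondegenerate stable law, which has no atom. Since $D/N\to c$ and $\kappa/N=\kappa^{-\alpha}$,
$$
\lim_{\eta\downarrow0}\limsup_{N\to\infty}\mathbb P\big(|\langle\tanh x(0)\rangle|<\eta\kappa^{-\alpha}\big)=0 .\tag{17}
$$
Together with symmetry, this gives the limiting law of $\varsigma_N$.

Fix $\nu>0$ such that $\rho:=2\alpha(1-\nu)>\beta$. For a deterministic function $U$, define the barriers and their mean output by
$$
\underline x_i(t)=Z_i(t)+d_iU(t)-3J\sqrt{d_i}\;t^{1-\nu},\qquad V(t)=\langle\tanh\underline x(t)\rangle .\tag{18}
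$$
These do not depend on the matching. Let $T_i=\inf\{t:x_i(t)<\underline x_i(t)\}$, and let $\mathcal F(t)=\{i:T_i<t\}$ be the set of nodes whose barrier has failed. The *volume* of a set of nodes is the sum of their degrees. The appendices prove two facts, for a sufficiently small $t_\varepsilon$.

**(I)** For every $\eta>0$ there are continuous functions $U=U_N$, with $0\le U_N(t)\le C_Nt$ and $U_N(t)\to(1-\varepsilon)M(t)$, for which the following holds. Outside an event of probability at most $\eta+o(1)$, the inequality $\langle\tanh x(0)\rangle\ge\eta\kappa^{-\alpha}$ implies
$$
J\,GV(t)\ge U(t)+2Jt^2\qquad\text{for all }t\le t_\varepsilon .\tag{19}
$$
The time $t_\varepsilon$ does not depend on $\eta$.

**(II)** Outside an event of probability $o(1)$, Eq. (19) implies $\operatorname{vol}\mathcal F(t)\le tD$ for all $t\le t_\varepsilon$.

Suppose that both conclusions hold. Then $\langle\tanh x(s)\rangle\ge V(s)-2t$ for $s\le t$. Summing the equations of motion gives
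$$
m_N(t)=\frac1N\sum_iZ_i(t)+\frac DN\,J\,G\langle\tanh x\rangle(t)\ \ge\ \frac1N\sum_iZ_i(t)+\frac DN\,U_N(t).
$$
The right side converges in probability to $(1-\varepsilon)cM(t)$. Apply the same argument to $-x$, and let $\eta\downarrow0$ using Eq. (17). We obtain
$$
\varsigma_Nm_N(t)\ge(1-\varepsilon)cM(t)-o_{\mathbb P}(1).
$$
Eq. (15) and Theorem 2(a) give the matching upper bound. Replacing $\varepsilon$ by $\varepsilon/2$ proves Eq. (16).

At fixed $\Delta$, the path of a node depends on a neighbourhood of bounded radius and is odd in the initial states and noises. Local convergence and uniform integrability then give $m_N(t)\to0$. ∎

## 7 Conclusions

For the ferromagnetic tanh network, the continuous-time cavity equations determine the dynamics when $\gamma>5/2$ and fail to do so when $2<\gamma<5/2$. The positive result holds for directed, reciprocal and mixed ensembles under (A1)–(A3) and Eq. (5), and it justifies the causal-tree construction of [4] in that setting. Below the threshold, that construction returns zero mean activity at every step size, although the continuous-time network on the configuration multigraph orders at once.

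Several questions remain. We have not treated $\gamma=5/2$, reciprocal couplings of opposite signs, or general pairwise kernels. Theorem 3 identifies the mean activity at small times, and does not identify the full limiting path law with that of $Y^+$ or $Y^-$. Its proof uses the multigraph. On simple graphs we have shown only the sensitivity to an arbitrarily small bias, in Theorem 2(b).

## A Growth of the initial fluctuation

This appendix proves (I). Suppose that the pairs $(d_i,v_i)$ are independent and identically distributed, with $|v_i|\le1$. Truncating the degrees at $\kappa$, both in $\sum_i d_iv_i$ and in $D$, gives
$$
\mathbb E\Big|\langle v\rangle-\frac{\mathbb E[d_1v_1]}c\Big|\le C\Big(\sqrt{\mathbb E[d_1^2;d_1\le\kappa]/N}+\mathbb E[d_1;d_1>\kappa]\Big)\le C\kappa^{-\alpha}.\tag{A.1}
$$
A similar truncation shows that $\sum_id_i^2=O_{\mathbb P}(\kappa^2)$. Since $|GV(t)-\int_0^tV\,ds|\le t^2$, it suffices to prove
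$$
J\int_0^tV\,ds\ge U(t)+3Jt^2 .\tag{A.2}
$$

Let $M_\varepsilon=(1-\varepsilon)M$. Then $JBM_\varepsilon^\alpha=(1+4\zeta)M_\varepsilon'$ for a constant $\zeta\in(0,1/4]$. Put $t_N=\kappa^{-(1-\alpha)}$, so that $t_N^\beta=\kappa^{-\alpha}$. For a constant $L$ chosen below, set
$$
\tau=Lt_N,\qquad t_*=\frac{4M_\varepsilon(\tau)}{J\eta\kappa^{-\alpha}},\qquad
U(t)=\begin{cases}J\eta\kappa^{-\alpha}t/4,&t\le t_*,\\ M_\varepsilon(t-t_*+\tau),&t\ge t_*.\end{cases}
$$
Both $\tau$ and $t_*$ are constant multiples of $t_N\to0$, so $U$ has the required bound and limit.

**Times $t\le t_*$.** The variables $\tanh Z_i(t)-\tanh Z_i(0)$ are independent and centered, with variance at most $Ct$, and they are independent of the degrees. By Eq. (13), the last term of the barrier changes its size-biased mean output by at most $Ct^\rho$. Hence, with $V_0$ denoting $V$ evaluated at $U=0$,
$$
\sup_{t\le t_*}\frac1t\int_0^t|V_0(s)-V(0)|\,ds\le\int_0^{t_*}|V_0(s)-V(0)|\frac{ds}s
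=O_{\mathbb P}\big(\kappa^{-\alpha}\sqrt{t_*}+t_*^\rho\big)=o_{\mathbb P}(\kappa^{-\alpha}).
$$
Since $V\ge V_0$, the hypothesis $V(0)\ge\eta\kappa^{-\alpha}$ implies $J\int_0^tV\,ds\ge3U(t)$ on $[0,t_*]$, outside an event of probability $o(1)$. Also $3Jt^2\le U(t)$ there for large $N$, because $t_*=o(\kappa^{-\alpha})$. This proves Eq. (A.2) on $[0,t_*]$.

**Times $t_*\le t\le t_\varepsilon$.** Write $r=t-t_*+\tau$ and $\overline V=\mathbb E[d_1\tanh\underline x_1]/c$, where $d_1$ has law $p_d$. Eq. (13), applied to the size-biased degree, gives
$$
J\overline V(t)\ge(1+3\zeta)M_\varepsilon'(r)-Ct^\rho
$$
for small $t_\varepsilon$ and large $N$. Moreover,
$$
Ct^\rho\le\zeta M'_\varepsilon(r),\qquad 3Jt^2\le\zeta M_\varepsilon(r).
$$
For $t\ge2t_*$ we have $r\ge t/2$, so these inequalities hold once $t_\varepsilon$ is small, independently of $\eta$ and $L$. For $t\le2t_*$, both $t$ and $r$ are of order $t_N$, so they hold for large $N$. Here we used $\beta<\rho<1$.

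Apply Eq. (A.1) and Markov's inequality on each range $2^j\tau\le r\le2^{j+1}\tau$. The bound $J\int_{t_*}^t|V-\overline V|\,ds\le\zeta M_\varepsilon(r)$ then holds for all $t\in[t_*,t_\varepsilon]$, except with probability at most
$$
\sum_{j\ge0}\frac{C\kappa^{-\alpha}2^{j+1}\tau}{\zeta M_\varepsilon(2^j\tau)}\le C_\varepsilon L^{-\beta}.
$$
Choose $L$ to make this at most $\eta$. Adding the contribution of $[0,t_*]$, we obtain
$$
J\int_0^tV\,ds\ge3M_\varepsilon(\tau)+(1+2\zeta)\big[M_\varepsilon(r)-M_\varepsilon(\tau)\big]-\zeta M_\varepsilon(r)\ge(1+\zeta)M_\varepsilon(r).
$$
This implies Eq. (A.2). ∎

## B Control of the exceptional nodes

This appendix proves (II). A large cascade of failures would force a small set to span too many edges. Arguments of this type are standard for cores of random graphs; see, for example, [14].

With high probability $cN/2\le D\le2cN$, and the nodes of degree above $N^{1/4}$ have total volume at most $N^{-\alpha/5}D$. Condition on degrees with these properties and on paths $Z_i$ for which Eq. (19) holds. Only the uniform matching remains random.

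**Sampling errors.** Let
$$
Q_i(t)=\sum_jc_{ij}\tanh\underline x_j(t)-d_iV(t).
$$
Its mean is at most $2d_i/(D-1)\le4$ in absolute value. Reveal the partners of the half-edges of $i$ one at a time. Two outcomes of a step can be coupled by switching two edges, as in [15], so the martingale increments are bounded by an absolute constant. Azuma's inequality gives $\mathbb E\exp(Q_i(t)^2/Cd_i)\le2$ for $d_i\ge1$. By Jensen's inequality, the same bound holds for the time average of $|Q_i|$.

Define
$$
\mathcal P(r)=\Big\{i:\ \int_0^t|Q_i|\,ds>\sqrt{d_i}\,t^{1-\nu}\ \text{for some }t\le r\Big\}.
$$
A sum over dyadic times yields $\mathbb P(i\in\mathcal P(r))\le C\exp(-r^{-2\nu}/C)$.

We use the scales $r=2^{-j}t_\varepsilon$, down to the first one, $r_N$, that is at most $(\log N)^{-1/\nu}$. There are $O(\log\log N)$ of them. Put $\omega(r)=\exp(-r^{-\nu/2})$. On these scales both $\omega(r)$ and $\omega(r/2)$ are $N^{-o(1)}$. For small $t_\varepsilon$, with high probability,
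$$
\mathcal P(r_N)=\varnothing,\qquad \operatorname{vol}\mathcal P(r)\le\omega(r/2)D\quad\text{on every scale}.\tag{B.1}
$$
The first claim is a union bound. For the second, discard the nodes of degree above $N^{1/4}$. A switching changes the membership of at most four nodes, and so changes the remaining volume by at most $4N^{1/4}$. By Azuma's inequality, that volume exceeds its mean by $N^{-\alpha/5}D$ with probability at most $\exp(-N^{1/2-2\alpha/5}/C)$.

**Propagation of failures.** Every $T_i$ is positive, because $x_i-Z_i\ge-Jd_it$ and $U\le C_Nt$. Suppose that $t=T_i<r$ and $i\notin\mathcal P(r)$. Let $e_i$ be the number of edges from $i$ to $\mathcal F(t)$. All other neighbours of $i$ have stayed above their barriers up to time $t$, so Eq. (19) gives
$$
x_i(t)-Z_i(t)\ge d_iU(t)+2Jd_it^2-J\sqrt{d_i}\,t^{1-\nu}-2Jt\,e_i .
$$
Since $x_i(t)=\underline x_i(t)$ and $d_i\ge1$, it follows that
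$$
e_i\ge d_it+t^{-\nu}.\tag{B.2}
$$
The earliest failure has $e_i=0$. Thus Eq. (B.1) implies $\mathcal F(r_N)=\varnothing$.

We now prove $\operatorname{vol}\mathcal F(r)\le\omega(r)D$ by induction over increasing scales. Write $\omega=\omega(r)$ and $\omega'=\omega(r/2)=\omega^{2^{\nu/2}}$. By the induction hypothesis and Eq. (B.1), the set $I_0=\mathcal F(r/2)\cup\mathcal P(r)$ has volume at most $2\omega'D\le\omega D/2$.

Suppose that $\operatorname{vol}\mathcal F(r)>\omega D$, and order $\mathcal F(r)\setminus I_0$ by failure time. Every degree is $o(\omega D)$, so some initial segment $I$ has volume between $\omega D/2$ and $\omega D$. The edges counted in Eq. (B.2) lead to strictly earlier failures, so they are distinct for distinct $i\in I$. Hence $I_0\cup I$ spans at least
$$
y=r\omega D/4+r^{-\nu}|I|
$$
edges.

For a fixed set of volume $w\le2\omega D$, sequential exposure shows that the number of spanned edges is dominated by a binomial variable with parameters $(w,4\omega)$. It is at least $y$ with probability at most $\exp(-y+16\omega^2D)$.

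The set $I_0$ contains no isolated node and is determined by its half-edges. It therefore has at most $(e/2\omega')^{2\omega'D}$ possible values. Also $\sum_Ie^{-r^{-\nu}|I|}\le\exp(Ne^{-r^{-\nu}})$. The probability that any such pair $(I_0,I)$ exists is consequently at most
$$
\exp\Big[-\frac{r\omega D}4+16\omega^2D+Ne^{-r^{-\nu}}+2\omega'D\log\frac e{2\omega'}\Big]\le e^{-r\omega D/8},
$$
provided that $t_\varepsilon$ is small in terms of $\nu$ and $c$. Since $r\omega D=N^{1-o(1)}$, the induction succeeds on all scales with high probability. Therefore $\operatorname{vol}\mathcal F(t)\le\omega(2t)D\le tD$ for all $t\le t_\varepsilon$. ∎
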